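# The simultaneous cutter method at Cimmino's parameter: admissible weights and sharp rates for the minimal norm solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simultaneous cutter method of Nimana and Artsawang finds a minimal norm common fixed point using relaxation parameters bounded away from 0 and 2. We study the endpoint 2, Cimmino's original choice, under Wittmann's or Xu's conditions on the Tikhonov parameters. For proximal mappings, including metric projections, strong convergence persists if, on bounded sets, a weight can be small only when its residual is small. It can fail for three half-planes if residuals below a fixed fraction of the largest receive weight zero. It can also fail for two firmly nonexpansive operators with residual-proportional weights. For projections onto boundedly linearly regular sets, Tikhonov parameters $k/(k+1)$ and weights proportional to the $p$th powers of the residuals, the error is $O(k^{-1/\max\{2,p\}})$. For every $p>0$, this order is attained by three fixed convex sets in the plane, on which every constant relaxation parameter in $(0,2)$ gives $O(1/k)$.

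*Key words and phrases:* cutter, minimal norm solution, Cimmino's method, dynamic weights, strong convergence, lower bound.

## 1. Introduction

Let $T_1,\dots,T_m$ be cutters on a real Hilbert space $\mathcal H$, and suppose that $C:=\bigcap_i\operatorname{Fix}T_i$ is nonempty. We denote by $x^*$ the unique solution of
$$\text{minimize }\tfrac12\|x\|^2\quad\text{subject to }x\in C.\tag{1.1}$$
Nimana and Artsawang [12] approximate $x^*$ by
$$x_{k+1}=\delta_kx_k+\lambda_k\Big(\sum_{i=1}^m\omega_i(\delta_kx_k)T_i(\delta_kx_k)-\delta_kx_k\Big).\tag{1.2}$$
They prove that $x_k\to x^*$ if each $T_i-I$ is demi-closed at 0, the weights are regular, $\delta_k\to1$, $\sum_k(1-\delta_k)=\infty$ and $\lambda_k\in(\varepsilon,2-\varepsilon)$. Their experiments favor $\lambda_k=1.8$ and use the case $p=1$ of the weights
$$\omega_i(x)=\frac{\|T_ix-x\|^p}{\sum_j\|T_jx-x\|^p}\qquad(x\notin C).\tag{1.3}$$

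How far can the range of $\lambda_k$ be enlarged? A constant value above 2 already fails for the projection onto a point. This leaves $\lambda_k=2$, the value used by Cimmino [7], for which the method averages reflections.

In the variable $\delta_kx_k$, scheme (1.2) is a Halpern iteration [8] with anchor 0. The earlier results closest to ours are of two kinds.

The first kind uses nonexpansiveness. The theorems of Wittmann [15], Xu [16] and Boţ, Csetnek and Meier [5] cover $\lambda_k=2$ for firmly nonexpansive operators with *constant* positive weights. Related results treat cyclic families [3] and slowly changing families [6] of nonexpansive operators.

The second kind allows quasi-nonexpansive operators but requires a definite decrease of the distance to the fixed points; see Maingé [9] and [12]. Under such a decrease condition and a linear error bound, Barros, Guigues, Behling and Santos [2] obtain the rates $O(1/k)$ for the distance to $C$ and $O(k^{-1/2})$ for the distance to $x^*$.

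Neither kind covers dynamic weights at $\lambda_k=2$. For the half-planes $\{s\le0\}$ and $\{t\le0\}$, with $p=1$, the averaged reflection is
$$A(s,t)=\frac{t-s}{s+t}(s,-t)\qquad(s>0,\ t\ge0).$$
It preserves the distance from $(1,0)$ to the fixed point 0, and $\|A(1,t)-A(1,0)\|>t$ for $0<t<1$.

We show that at this endpoint the outcome depends on how the weights treat *slightly* violated constraints, which regularity does not control. Assume that $1-\delta_k$ satisfies the Wittmann–Xu condition (2.1). Our results are as follows.

1. For proximal mappings, strong convergence holds for all $\lambda_k\in[\varepsilon,2]$ if the weights are exhaustive in the sense of Definition 2.1. This includes (1.3) and allows discontinuous weights (Theorem 3.1).
2. For projections onto boundedly linearly regular sets, $\delta_k=k/(k+1)$, $\lambda_k=2$ and weights (1.3), the exact worst-case order of both the error and the largest residual is $k^{-1/\max\{2,p\}}$ (Theorems 4.1 and 4.2). In particular, the $O(1/k)$ feasibility rate is lost for the weights of [12].
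3. At $\lambda_k=2$, exhaustive weights cannot be replaced by regular ones, nor proximal mappings by firmly nonexpansive ones (Theorems 5.1 and 5.2). For projections, with weights given by a nondecreasing function of the relative residuals, we obtain a necessary and sufficient condition (Corollary 5.1).

The main tool is a pairing of consecutive iterates, chosen separately for each constraint. It shows that averages of the iterates are asymptotically feasible without first proving that the steps tend to zero. Passing to averages is in the spirit of Baillon [1] and of Shioji and Takahashi [13]. The possible nonconvergence of unregularized reflections, when the feasible set has empty interior, goes back to Motzkin and Schoenberg [10].

Section 2 collects the tools, and Section 3 proves strong convergence. Section 4 establishes the sharp rates, Section 5 gives the counterexamples, and Section 6 concludes.

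## 2. Preliminaries

An operator $T$ with a fixed point is a *cutter* if $\langle x-Tx,z-Tx\rangle\le0$ for all $x\in\mathcal H$ and $z\in\operatorname{Fix}T$. It is *firmly nonexpansive* if $2T-I$ is nonexpansive. Firmly nonexpansive operators with fixed points are cutters, and for them $T-I$ is demi-closed at 0. The solution of (1.1) satisfies $\langle x^*,x^*-z\rangle\le0$ for all $z\in C$.

We write
$$r_i(x):=\|T_ix-x\|,\qquad r(x):=\max_i r_i(x).$$
A weight function $w=(\omega_1,\dots,\omega_m)$ maps $\mathcal H$ into the standard simplex $\Delta_m$. Its values on $C$ are arbitrary elements of $\Delta_m$ and do not affect (1.2). It is *regular* if there is $\rho>0$ such that $\max_i\omega_i(x)r_i(x)^2\ge\rho r(x)^2$ for all $x$.

**Definition 2.1.** A weight function is *exhaustive* if, for every bounded set $B$ and every $\eta>0$, there is $\beta>0$ such that, for all $i$,
$$x\in B,\quad r_i(x)\ge\eta\quad\Longrightarrow\quad\omega_i(x)\ge\beta.$$

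Positive constant weights are exhaustive, as are equal weights on the violated constraints. Since $r(x)\le\|x-x^*\|$, so are the weights (1.3) for every $p>0$.

The next facts are standard; see [4, Chapters 12 and 16].

**Proposition 2.1.** *Let $f$ be proper, convex and lower semicontinuous with $\min f=0$, and let $T=\operatorname{prox}_f$. Then $T$ is firmly nonexpansive and $x-Tx\in\partial f(Tx)$. The Moreau envelope*
$$F(x):=\min_u\{f(u)+\tfrac12\|x-u\|^2\}$$
*is nonnegative, convex and Fréchet differentiable, with $\nabla F=I-T$. Moreover, $\{F=0\}=\{f=0\}=\operatorname{Fix}T$.*

Metric projections are the proximal mappings of indicator functions.

We shall use sequences $\alpha_k=1-\delta_k\in(0,1]$ satisfying
$$\alpha_k\to0,\quad\sum_k\alpha_k=\infty,\quad\text{and}\quad\Big(\sum_k|\alpha_{k+1}-\alpha_k|<\infty\ \text{ or }\ \frac{\alpha_k}{\alpha_{k+1}}\to1\Big).\tag{2.1}$$
Put $\Gamma_{k,n}:=\prod_{l=k+1}^n\delta_l$. Let $\pi_{k,n}:=\alpha_k\Gamma_{k,n}$ for $1\le k\le n$, and $\pi_{n+1,n}:=0$.

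**Proposition 2.2.** *Under (2.1), as $n\to\infty$:*

(i) *$\Gamma_{k,n}\to0$ for each $k$, and $\sum_{k=1}^n\pi_{k,n}=1-\Gamma_{0,n}\to1$;*

(ii) *$\sum_{k=1}^n\pi_{k,n}b_k\to0$ whenever $b_k\to0$;*

(iii) *$\sum_{k=1}^n|\pi_{k,n}-\pi_{k+1,n}|\to0$.*

*Proof.* Part (i) follows from $\sum\alpha_k=\infty$ and $\pi_{k,n}=\Gamma_{k,n}-\Gamma_{k-1,n}$, and it implies (ii). The last term in (iii) is $\alpha_n$. For $k<n$,
$$|\pi_{k,n}-\pi_{k+1,n}|\le\Gamma_{k+1,n}|\alpha_{k+1}-\alpha_k|+\pi_{k+1,n}\alpha_k.$$
The sum of the second terms tends to zero by (ii). The sum of the first terms tends to zero by dominated convergence under the first alternative in (2.1), and by (ii) under the second. □

## 3. Algorithm and its convergence

We write (1.2) in two stages.

> **Algorithm 1.**
>
> **Initialization:** Fix $x_1\in\mathcal H$, a weight function $w$, and sequences $(\lambda_k)\subset(0,2]$ and $(\delta_k)\subset[0,1)$.
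>
> **Iterative steps:** For $k\ge1$, compute
> $$y_k:=\delta_kx_k,\qquad x_{k+1}:=y_k+\lambda_k\sum_{i=1}^m\omega_i(y_k)(T_iy_k-y_k).$$

The following assumption is in force throughout this section.

**Assumption 3.1.**

(i) $T_i=\operatorname{prox}_{f_i}$, with each $f_i$ as in Proposition 2.1, and $C\ne\emptyset$.

(ii) $\lambda_k\in[\varepsilon,2]$ for some $\varepsilon>0$.

(iii) The numbers $\alpha_k=1-\delta_k$ satisfy (2.1).

**Remark 3.1.** The last condition in (2.1) is absent from [12], but it cannot simply be omitted at $\lambda_k=2$; compare Suzuki [14]. Take the projection of $\mathbb R$ onto $\{1\}$, with $\alpha_k=1/(k+1)$ for even $k$ and $\alpha_k=2^{-k}$ for odd $k$. Then $s_k:=(-1)^{k-1}(x_k-1)$ satisfies $s_{k+1}=\delta_ks_k+(-1)^k\alpha_k$. Hence $s_k\to1$, and $(x_k)$ diverges.

Let $M:=\max\{\|x_1-x^*\|,\|x^*\|\}$, and let $B$ be the closed ball with center $x^*$ and radius $M$. Define
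$$c_k:=\frac{y_k+x_{k+1}}2,\qquad D_k:=\sum_i\omega_i(y_k)\big(\|T_iy_k-c_k\|^2+f_i(T_iy_k)\big).$$
The usual decrease estimate has the factor $\lambda_k(2-\lambda_k)$. The following one remains useful at $\lambda_k=2$.

**Lemma 3.1.** *The points $x_k,y_k,c_k$ belong to $B$, and*
$$\|x_{k+1}-x^*\|^2+2\varepsilon D_k\le\delta_k^2\|x_k-x^*\|^2+2\alpha_k\langle x^*,x^*-y_k\rangle.\tag{3.1}$$

*Proof.* Write $\lambda=\lambda_k$, $\omega_i=\omega_i(y_k)$, $g_i=y_k-T_iy_k$ and $g=\sum_i\omega_ig_i$. Since $g_i\in\partial f_i(T_iy_k)$ and $f_i(x^*)=0$,
$$\langle g_i,y_k-x^*\rangle\ge\|g_i\|^2+f_i(T_iy_k).$$
Since $T_iy_k-c_k=\frac\lambda2g-g_i$ and $\lambda\le2$,
$$\sum_i\omega_i\|T_iy_k-c_k\|^2=\sum_i\omega_i\|g_i\|^2-\Big(\lambda-\frac{\lambda^2}4\Big)\|g\|^2\le\sum_i\omega_i\|g_i\|^2-\frac\lambda2\|g\|^2.$$
Expanding $\|y_k-x^*-\lambda g\|^2$ therefore gives
$$\|x_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-2\lambda D_k.$$
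Now $y_k-x^*=\delta_k(x_k-x^*)-\alpha_kx^*$, so the inclusions follow by induction. Applying $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$ to this decomposition proves (3.1). □

With exhaustive weights, a small $D_k$ implies that each constraint is nearly satisfied at $y_k$ or at $c_k$. Which of the two points works may depend on the constraint. The next lemma removes this dependence by averaging.

**Lemma 3.2.** *Let $\pi_1,\dots,\pi_n\ge0$ have sum $S>0$. Put $\pi_{n+1}:=0$ and $\bar y:=S^{-1}\sum_{k=1}^n\pi_ky_k$. For every convex $G:\mathcal H\to[0,\infty)$ there is $\hat y\in B$ such that*
$$S\,G(\hat y)\le\sum_{k=1}^n(\pi_k+\pi_{k+1})\min\{G(y_k),G(c_k)\},\tag{3.2}$$
$$S\|\hat y-\bar y\|\le M\sum_{k=1}^n|\pi_k-\pi_{k+1}|+2M\sum_{k=1}^n\pi_k\alpha_k.\tag{3.3}$$

*Proof.* We cover $\{1,\dots,n\}$ by disjoint blocks, from left to right. Let $k\le n$ be the first uncovered index. If $G(y_k)\le G(c_k)$, take the block $\{k\}$ and set $\hat y_k:=y_k$. Otherwise take $\{k,k+1\}$ and set $\hat y_k=\hat y_{k+1}:=c_k$.

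Let $\hat y:=S^{-1}\sum_{k=1}^n\pi_k\hat y_k$. Jensen's inequality gives (3.2). A singleton contributes nothing to $S(\bar y-\hat y)$, while a pair contributes
$$\pi_k(y_k-c_k)+\pi_{k+1}(y_{k+1}-c_k)=(\pi_k-\pi_{k+1})(y_k-c_k)-\pi_{k+1}\alpha_{k+1}x_{k+1}.$$
Since $\|y_k-c_k\|\le M$ and $\|x_{k+1}\|\le2M$, we obtain (3.3). □

**Theorem 3.1.** *If Assumption 3.1 holds and $w$ is exhaustive, then every sequence generated by Algorithm 1 converges strongly to $x^*$.*

*Proof.* Put $S_n:=\sum_{k=1}^n\pi_{k,n}$ and $\bar y_n:=S_n^{-1}\sum_{k=1}^n\pi_{k,n}y_k$. Iterating (3.1), with $\delta_k^2\le\delta_k$, yields
$$\|x_{n+1}-x^*\|^2+2\varepsilon\sum_{k=1}^n\Gamma_{k,n}D_k\le\Gamma_{0,n}M^2+2S_n\langle x^*,x^*-\bar y_n\rangle.\tag{3.4}$$
The right side is at most $3M^2$. By Proposition 2.2(i), for every fixed $l$,
$$\limsup_n\sum_{k=1}^n\pi_{k,n}D_k\le\frac{3M^2}{2\varepsilon}\sup_{k>l}\alpha_k.$$
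Hence $\sum_{k=1}^n\pi_{k,n}D_k\to0$.

Fix $i$, let $F_i$ be the Moreau envelope of $f_i$, and set $\psi_k:=\min\{F_i(y_k),F_i(c_k)\}$. Convexity and the definition of $F_i$ give, respectively,
$$F_i(y_k)\le Mr_i(y_k)\le M^2,\qquad\omega_i(y_k)F_i(c_k)\le D_k.$$
Given $\eta>0$, choose $\beta$ as in Definition 2.1. Considering the cases $r_i(y_k)<\eta$ and $r_i(y_k)\ge\eta$, we find $\psi_k\le M\eta+D_k/\beta$. As $\eta$ is arbitrary, $\sum_k\pi_{k,n}\psi_k\to0$. Since $\psi_k\le M^2$, Proposition 2.2(iii) also gives $\sum_k\pi_{k+1,n}\psi_k\to0$.

Apply Lemma 3.2 with $G=F_i$ and $\pi_k=\pi_{k,n}$. By Proposition 2.2, the resulting points $z_n$ satisfy
$$F_i(z_n)\to0,\qquad\|z_n-\bar y_n\|\to0.$$
As $F_i$ is weakly lower semicontinuous, every weak cluster point of $(\bar y_n)$ lies in $\operatorname{Fix}T_i$. This holds for every $i$, so all these cluster points lie in $C$. Consequently $\limsup_n\langle x^*,x^*-\bar y_n\rangle\le0$, and (3.4) completes the proof. □

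## 4. Sharp rates for convex feasibility problems

In this section $T_i=P_{C_i}$ for closed convex sets $C_i$ with $C\ne\emptyset$. Thus $r_i=d(\cdot,C_i)$ is convex and 1-Lipschitz. The sets are *boundedly linearly regular* if, on each bounded set, $d(x,C)\le\kappa r(x)$ for some $\kappa$.

We consider weights for which there are $\rho,p>0$ with
$$\omega_i(x)\ge\rho\Big(\frac{r_i(x)}{r(x)}\Big)^p\qquad(x\notin C,\ 1\le i\le m).\tag{4.1}$$
The weights (1.3) satisfy this with $\rho=1/m$.

**Lemma 4.1.** *If (4.1) holds with $p\ge2$, there is $K=K(p,\rho)$ such that, for all $i,k$ and $\theta\in(0,1]$,*
$$\psi_{i,k}:=\min\{r_i(y_k),r_i(c_k)\}\le\theta r(y_k)+K\theta^{1-p/2}\sqrt{D_k}.$$

*Proof.* We may assume that $r:=r(y_k)>0$ and $s:=r_i(y_k)/r>\theta$. Put $\ell_j:=\|T_jy_k-c_k\|$.

If $s\ge1/2$, then $r_i(c_k)^2\le\ell_i^2\le2^pD_k/\rho$.

If $s<1/2$, choose $j$ with $r_j(y_k)=r$. Then $\ell_i+\ell_j\ge\|T_iy_k-T_jy_k\|\ge r/2$, and both weights are at least $\rho s^p$. Therefore
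$$D_k\ge\rho s^pr^2/8\ge\rho\theta^{p-2}r_i(y_k)^2/8.$$
Either estimate proves the assertion. □

**Theorem 4.1.** *Let the sets be boundedly linearly regular, and let (4.1) hold. If $\lambda_k\in[\varepsilon,2]$ for some $\varepsilon>0$ and $\delta_k=k/(k+1)$, then*
$$\|x_k-x^*\|=O\big(k^{-1/\max\{2,p\}}\big).$$

*Proof.* Condition (4.1) remains true when $p$ is increased, so assume $p\ge2$. Below, $K$ denotes constants independent of $n$. Put
$$N:=n^{1-1/p},\qquad Z_n:=\max_{k\le n+1}k\|x_k-x^*\|,\qquad J_n^2:=\sum_{k=1}^n(k+1)^2D_k.$$
Define $S$ and $\bar y$ as in Lemma 3.2, with $\pi_k=k+1$ for $k\le n$. Multiplying (3.1) by $(k+1)^2$ and summing gives
$$(n+1)^2\|x_{n+1}-x^*\|^2+2\varepsilon J_n^2\le M^2+2S\langle x^*,x^*-\bar y\rangle.\tag{4.2}$$
If $\kappa$ is a regularity constant on $B$, then
$$\langle x^*,x^*-\bar y\rangle\le\langle x^*,P_C\bar y-\bar y\rangle\le M\kappa r(\bar y).$$

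Here $\sum_{k=1}^n|\pi_k-\pi_{k+1}|=2n$ and $\sum_{k=1}^n\pi_k\alpha_k=n$. Lemma 3.2 with $G=r_i$ therefore yields
$$S\,r_i(\bar y)\le3\sum_{k=1}^n(k+1)\psi_{i,k}+4Mn.$$
For $k\le n$ we have $(k+1)r(y_k)\le(k+1)\|y_k-x^*\|\le Z_n+M$. Apply Lemma 4.1 with $\theta=(k+1)^{-1/p}$, followed by the Cauchy–Schwarz inequality:
$$\begin{aligned}\sum_{k=1}^n(k+1)\psi_{i,k}&\le(Z_n+M)\sum_{k=1}^n(k+1)^{-1/p}+KJ_n\Big(\sum_{k=1}^n(k+1)^{1-2/p}\Big)^{1/2}\\&\le KN(1+Z_n+J_n).\end{aligned}$$

Since $n\le N^2$, the right side of (4.2) is at most $KN(N+Z_n+J_n)$. Young's inequality absorbs the term containing $J_n$, leaving
$$(n+1)^2\|x_{n+1}-x^*\|^2\le KN(N+Z_n).$$
The right side is nondecreasing in $n$. Hence $Z_n^2\le KN(N+Z_n)$, and $Z_n=O(N)$. □

The exponent cannot be improved for any $p$, even for one fixed problem in the plane.

**Theorem 4.2.** *For every $p>0$, there are three closed convex sets in $\mathbb R^2$ with $C=\{x^*\}$ and*
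$$\|x-x^*\|\le\sqrt2\,r(x)\qquad(x\in\mathbb R^2),\tag{4.3}$$
*and an initial point, such that Algorithm 1 with weights (1.3), $\lambda_k=2$ and $\delta_k=k/(k+1)$ satisfies*
$$\liminf_{k\to\infty}k^{1/\max\{2,p\}}r(x_k)>0.$$
*Consequently, both $r(x_k)$ and $\|x_k-x^*\|$ have exact order $k^{-1/\max\{2,p\}}$.*

*Proof.* Write points as $x=(a,1-h)$. Thus $(a,h)$ are orthonormal coordinates centered at $x^*=(0,1)$. For parameters $b>0$ and $q>1$, put
$$\gamma(h):=\frac bq|h|^q,\qquad C_1:=\{a\le-\gamma(h)\},\qquad C_2:=\{a\ge\gamma(h)\}.$$
Let $C_3:=\{x^*\}$ if $p\le2$, and $C_3:=\{h=0\}$ if $p>2$. Since $\max\{r_1,r_2\}\ge|a|$ and $r_3\ge|h|$, (4.3) holds.

The Tikhonov step will push the iterates toward heights at which $C_1$ and $C_2$ are separated. Reflections across this gap then sustain an oscillation in $a$.

For $n\ge2$, let $R_n$ and $h_n$ be the values of $|a|$ and $h$ at $y_{n-1}$. Since $r(x_n)\ge R_{n+1}$, it suffices to bound $R_n$ from below. Suppose that
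$$R_n>0,\qquad h_n\ge0,\qquad\gamma(h_n)\le R_n.\tag{4.4}$$
By symmetry, take $a=R_n$. Then $y_{n-1}\in C_2$, so its second weight is zero. Its projection onto $C_1$ has $(a,h)$-coordinates $(-\gamma(t_n),t_n)$, where $t_n\in[0,h_n]$ solves
$$h_n-t_n=(R_n+\gamma(t_n))\,b\,t_n^{q-1}.\tag{4.5}$$
Writing $\omega:=\omega_1(y_{n-1})$, we obtain
$$(n+1)h_{n+1}=n(2\omega t_n-h_n)+1\tag{4.6}$$
and
$$(n+1)R_{n+1}=\begin{cases}n\big(R_n+2\omega\gamma(t_n)\big),&p\le2,\\[2pt] n\big|R_n+2\omega\gamma(t_n)-2(1-\omega)R_n\big|,&p>2.\end{cases}\tag{4.7}$$

**Case 1: $p\le2$.** Take $b=1$, $q=3/2$ and, in the original coordinates, $x_1=(1,1)$. Then $R_2=h_2=1/2$. We claim that
$$0\le nh_n\le1\le nR_n\qquad(n\ge2).$$
If this holds at $n$, then (4.4) holds, and $R_n\le r_1\le r_3\le\sqrt2R_n$ at $y_{n-1}$. Thus $1/3\le\omega\le1/2$. Equations (4.6) and (4.7) give
$$1-nh_n\le(n+1)h_{n+1}\le1,\qquad(n+1)R_{n+1}\ge nR_n+\tfrac49nt_n^{3/2},\tag{4.8}$$
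which proves the claim.

By (4.8), among any two consecutive indices at least one satisfies $nh_n\ge1/2$. For such an index, (4.5) implies
$$\tfrac12\le nt_n+2\sqrt n\,R_n\sqrt{nt_n}.$$
Theorem 4.1 shows that $\sqrt nR_n$ is bounded. Hence $nt_n\ge c$ at all these indices, for some $c>0$. Summing the second inequality in (4.8) gives $\liminf_n\sqrt nR_n>0$.

**Case 2: $p>2$.** Take $q=(p+1)/2$ and $\sigma:=q-1$, so that $p=2\sigma+1$. Introduce
$$X_n:=bnR_nh_n^\sigma,\qquad V_n:=bnR_n^p,\qquad U(X,V):=(X/V)^{1/\sigma}.$$
Then $h_n/R_n^2=U(X_n,V_n)$. Choose $0<V_-<V_+$ such that, for all $X\in[1/4,1]$,
$$\frac2qXU(X,V_-)\ge2,\qquad\frac2qXU(X,V_+)\le\frac14.$$
Let $\mathcal R:=[1/4,1]\times[V_-,V_+]$. Finally, choose $b$ so large that $2U^pV/b\le1/2$ on $\mathcal R$.

We show that $\mathcal R$ is invariant for large $n$. Suppose that $(X,V)=(X_n,V_n)\in\mathcal R$. All estimates below are uniform on $\mathcal R$ as $n\to\infty$.

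The numbers $R_n$ and $h_n$ have exact orders $n^{-1/p}$ and $n^{-2/p}$. In particular, $h_n\to0$ and $nh_n\to\infty$. Also $\gamma(h_n)/R_n=XU/(qn)$, so (4.4) holds for large $n$. Equation (4.5) first gives $h_n-t_n\le2/n$, hence $t_n/h_n\to1$, and then
$$h_n-t_n=\frac{X+o(1)}n,\qquad\frac{\gamma(t_n)}{R_n}=\frac{XU/q+o(1)}n.$$
Since $r_3=h_n$ and $R_n\le r_1\le(R_n^2+h_n^2)^{1/2}$,
$$1-\omega=(1+o(1))\Big(\frac{h_n}{R_n}\Big)^p=\frac{U^pV/b+o(1)}n.$$
Substitution in (4.6) and (4.7) yields
$$h_{n+1}=h_n+\frac{1-2X+o(1)}n,\qquad\frac{R_{n+1}}{R_n}=1+\frac{2XU/q-2U^pV/b-1+o(1)}n.$$
Thus $h_{n+1},R_{n+1}>0$, and
$$\log\frac{X_{n+1}}{X_n}=\frac{\sigma}{nh_n}\big(1-2X+o(1)\big),$$
$$\log\frac{V_{n+1}}{V_n}=\frac pn\Big(\frac{2XU}q-\frac{2U^pV}b-1+\frac1p+o(1)\Big).$$

Both increments tend to zero uniformly. For large $n$, the first is positive near $X=1/4$ and negative near $X=1$. The second is positive near $V=V_-$ and negative near $V=V_+$. Hence there is $n_0\ge2$ such that $(X_{n_0},V_{n_0})\in\mathcal R$ implies $(X_n,V_n)\in\mathcal R$ for every $n\ge n_0$. In that event,
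$$R_n\ge(V_-/b)^{1/p}n^{-1/p}\qquad(n\ge n_0).$$

It remains to reach $\mathcal R$ at time $n_0$. We show that the continuous map $A:=\sum_i\omega_i(\cdot)(2P_{C_i}-I)$ is onto. Consider the rectangle $|a|\le L$, $|h|\le L/2$.

On the side $a=L$, we have $r_1\ge L$ and $r_2,r_3\le L/2$, so $\omega_1\ge2/3$. The first reflection has $a$-coordinate at most $-L$. The other two lie within $\sqrt5L/2$ of $x^*$. Therefore $a(Ax)\le-L/4$. Symmetrically, $a(Ax)\ge L/4$ on the side $a=-L$.

Throughout the rectangle, $\gamma(h(P_{C_i}x))\le\|P_{C_i}x-x^*\|\le2L$, so $h(P_{C_i}x)=o(L)$. On the sides $h=\pm L/2$, it follows that $h(Ax)=\mp L/2+o(L)$.

By the Poincaré–Miranda theorem, any prescribed point belongs to the image of this rectangle when $L$ is large. Thus $A$, and hence $x_1\mapsto y_{n_0-1}$, is onto. A suitable initial point therefore exists.

In both cases, Theorem 4.1 and $r(x_k)\le\|x_k-x^*\|$ give the exact orders. □

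**Remark 4.1.** On the same problems, with the same weights and $\delta_k$, every constant $\lambda\in(0,2)$ gives error $O(1/k)$. Indeed, [12, (3.5)] states that
$$\|x_{k+1}-x^*\|^2\le\|y_k-x^*\|^2-\lambda(2-\lambda)\sum_i\omega_i(y_k)r_i(y_k)^2.$$
By (4.3), the sum is at least $\|y_k-x^*\|^2/6$. Hence, for some $\tau<1$,
$$\|x_{k+1}-x^*\|\le\tau\Big(\|x_k-x^*\|+\frac1{k+1}\Big).$$

## 5. Counterexamples in the plane

We first show that ignoring even arbitrarily small relative violations can destroy convergence. The construction perturbs an equilateral reflection cycle, which is a looping orbit of Mozes' numbers game on a triangle [11].

**Theorem 5.1.** *For every $\theta\in(0,1]$, there are three closed half-planes with $C=\{x^*\}$ and the following property. Let $T_i=P_{C_i}$ and $\lambda_k=2$. Let $\delta_k\in(0,1)$, with $\alpha_k=1-\delta_k$ satisfying (2.1). Suppose that*
$$\omega_i(x)=0\quad\text{whenever }r_i(x)<\theta r(x).$$
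*Then, for a nonempty open set of initial points, $(x_k)$ has exactly three cluster points, none of which belongs to $C$.*

*Proof.* Indices of $u_j$, $C_j$, $r_j$ and $S_j$ are taken modulo 3. For distinct unit vectors $u_1,u_2,u_3\in\mathbb R^2$ and a point $x^*$, put
$$C_j:=\{x:\langle u_j-u_{j+1},x-x^*\rangle\le0\}.$$
The normals span the plane and sum to zero, so $C=\{x^*\}$.

If the $u_j$ form an equilateral triangle, then $x^*+u_l$ violates only $C_l$. By continuity, we can choose a non-equilateral triangle such that
$$r_j(x^*+u_l)<\theta r_l(x^*+u_l)\qquad(j\ne l).\tag{5.1}$$
These inequalities do not depend on $x^*$. We have $s:=u_1+u_2+u_3\ne0$. Set $v:=s/\|s\|$ and $x^*:=-v$.

Let $S_j$ be the linear reflection exchanging $u_j$ and $u_{j+1}$. Put $Q_1:=I$ and $Q_{k+1}:=S_kQ_k$, so that $Q_ku_1=u_k$. The map $Q_4$ is the reflection fixing $u_1$, and $Q_{k+3}=Q_kQ_4$. Hence $(Q_k)$ has period six, and
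$$\frac16\sum_{k=1}^6Q_k^{-1}v=\frac13\sum_{k=1}^3\langle v,u_k\rangle u_1=\mu u_1,\qquad\mu:=\frac{\|s\|}3>0.$$
Summation by parts and Proposition 2.2 now give
$$\xi_n:=\sum_{k=1}^n\pi_{k,n}Q_k^{-1}v\longrightarrow\mu u_1.$$

By (5.1) and homogeneity, there is an open convex cone $\Omega\ni u_1$ such that $r_j<\theta r_k$ at $x^*+Q_k\zeta$ whenever $\zeta\in\Omega$ and $j\not\equiv k$. At such a point, all the weight is on $C_k$. Define
$$\zeta_n:=\Gamma_{0,n}(x_1-x^*)+\xi_n.$$
We have $\xi_n\in\Omega$ for all but finitely many $n$, and $\Gamma_{0,n}>0$ for every $n$. Therefore $\zeta_n\in\Omega$ for all $n$, provided $L$ is large and $x_1$ is sufficiently close to $x^*+Lu_1$.

For such $x_1$, the recurrence $\zeta_{k+1}=\delta_{k+1}\zeta_k+\alpha_{k+1}Q_{k+1}^{-1}v$ shows by induction that
$$y_k=x^*+Q_k\zeta_k,\qquad x_{k+1}=x^*+Q_{k+1}\zeta_k.$$
Since $\zeta_k\to\mu u_1$, the cluster points are $x^*+\mu u_j$, $j=1,2,3$. □

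**Corollary 5.1.** *Let $\phi:[0,1]\to[0,1]$ be nondecreasing with $\phi(1)=1$, and use the regular weights*
$$\omega_i(x)=\frac{\phi(r_i(x)/r(x))}{\sum_j\phi(r_j(x)/r(x))}\qquad(x\notin C).$$
*Fix $\lambda_k=2$ and $(\delta_k)$ as in Theorem 5.1. The following are equivalent:*

(i) *Algorithm 1 converges strongly to $x^*$ for every finite family of metric projections with a common fixed point, in every real Hilbert space and from every initial point.*

(ii) *$\phi(s)>0$ for every $s>0$.*

*Proof.* Under (ii), the bound $\omega_i\ge\phi(r_i/r)/m$ shows that the weights are exhaustive, so Theorem 3.1 applies. If $\phi(\theta)=0$ for some $\theta>0$, Theorem 5.1 contradicts (i). □

**Remark 5.1.** Let $n_j$ be the unit outer normals in Theorem 5.1, and let $f(x):=\max_j\langle n_j,x-x^*\rangle$. Along the constructed orbit, the subgradient projection of $f$ equals the selected metric projection. Thus the convergence result for subgradient projections in [12, Corollary 4.1] does not extend to $\lambda_k=2$, even for one polyhedral function.

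Finally, the weights (1.3) do not suffice for general firmly nonexpansive operators, although constant positive weights do.

**Theorem 5.2.** *There are two firmly nonexpansive operators on $\mathbb R^2$ with a unique common fixed point, and an initial point, for which Algorithm 1 diverges with $\lambda_k=2$, $\delta_k=k/(k+1)$ and weights (1.3), for every $p>0$.*

*Proof.* Define
$$A_1(s,t):=(|\min\{s,t\}|,\max\{s,t\}),\qquad A_2(s,t):=(s,-|t|).$$
Both maps are positively homogeneous. They are nonexpansive because sorting coordinates and taking an absolute value are nonexpansive. Their fixed point sets, $\{0\le s\le t\}$ and $\{t\le0\}$, meet only at 0.

Put $x^*:=(-1,4)$ and
$$T_ix:=\tfrac12\big(x+x^*+A_i(x-x^*)\big).$$
These operators are firmly nonexpansive, and $C=\{x^*\}$.

Let $z_k:=(k+1)(y_k-x^*)$. Whenever exactly one map $A_i$ moves $z_k$, the iteration reads
$$z_{k+1}=A_iz_k+(1,-4).$$
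Starting from $x_1=(1,2)$, induction gives, for $j\ge0$,
$$z_{3j+1}=(3,-j-6),\qquad z_{3j+2}=(j+7,-1),\qquad z_{3j+3}=(2,j+3).$$
Indeed, only $A_1$ moves the first two points, and only $A_2$ moves the third. Since $x_k-y_k\to0$, the cluster points of $(x_k)$ are
$$x^*+(0,-\tfrac13),\qquad x^*+(\tfrac13,0),\qquad x^*+(0,\tfrac13).\qquad\square$$

## 6. Conclusion

Under (2.1), the method of [12] extends to Cimmino's parameter for proximal mappings and exhaustive weights. Planar examples rule out the same extension for all regular weights or all firmly nonexpansive operators. For projections onto boundedly linearly regular sets, with $\delta_k=k/(k+1)$ and weights (1.3), the sharp order at this parameter is $k^{-1/\max\{2,p\}}$.

The examples in Theorem 4.2 use three sets, two of them with curved boundaries. We have not determined the optimal rates for two sets or for a fixed polyhedral problem.

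## References

[1] Baillon, J.-B. Un théorème de type ergodique pour les contractions non linéaires dans un espace de Hilbert. *C. R. Acad. Sci. Paris Sér. A* **280** (1975), 1511–1514.

[2] Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451 (2026).

[3] Bauschke, H. H. The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space. *J. Math. Anal. Appl.* **202** (1996), 150–159.

[4] Bauschke, H. H.; Combettes, P. L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[5] Boţ, R. I.; Csetnek, E. R.; Meier, D. Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces. *Optim. Methods Softw.* **34** (2019), 489–514.

[6] Boţ, R. I.; Meier, D. A strongly convergent Krasnosel'skiĭ–Mann-type algorithm for finding a common fixed point of a countably infinite family of nonexpansive operators in Hilbert spaces. *J. Comput. Appl. Math.* **395** (2021), 113589.

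[7] Cimmino, G. Calcolo approssimato per le soluzioni dei sistemi di equazioni lineari. *La Ricerca Scientifica* (1938), 326–333.

[8] Halpern, B. Fixed points of nonexpanding maps. *Bull. Amer. Math. Soc.* **73** (1967), 957–961.

[9] Maingé, P.-E. The viscosity approximation process for quasi-nonexpansive mappings in Hilbert spaces. *Comput. Math. Appl.* **59** (2010), 74–79.

[10] Motzkin, T. S.; Schoenberg, I. J. The relaxation method for linear inequalities. *Canad. J. Math.* **6** (1954), 393–404.

[11] Mozes, S. Reflection processes on graphs and Weyl groups. *J. Combin. Theory Ser. A* **53** (1990), 128–142.

[12] Nimana, N.; Artsawang, N. A strongly convergent simultaneous cutter method for finding the minimal norm solution to common fixed point problem. *Carpathian J. Math.* **40** (2024), 155–171.

[13] Shioji, N.; Takahashi, W. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. *Proc. Amer. Math. Soc.* **125** (1997), 3641–3645.

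[14] Suzuki, T. Reich's problem concerning Halpern's convergence. *Arch. Math.* **92** (2009), 602–613.

[15] Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **58** (1992), 486–491.

[16] Xu, H.-K. Iterative algorithms for nonlinear operators. *J. London Math. Soc.* **66** (2002), 240–256.
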